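\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Rl}{R_{\rm lin}}
\newcommand{\Rc}{R_{\rm cont}}
\newcommand{\Rf}{R_{\rm fin}}
\newcommand{\Rs}{R_{\rm samp}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\sign}{sign}

\title{Limits of Finite Approximations for Mean-Field Teams\\ Coupled Only Through Their Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted mean-field control of an infinite population with states in $[-1,1]^d$, a finite action set $\U$ and common noise. Bayraktar, B\"auerle and Kara showed that, under Lipschitz assumptions, a histogram of the population with $m$ cells gives regret $O(m^{-1/d})$. We ask whether less feedback suffices when the mean-field term is absent from the dynamics and enters the cost only through the squared distance of an agent to the population mean. Regret is taken in the worst case over such Lipschitz models and over initial distributions.

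For histograms and moments the answer is no. With two actions and any discount factor $\beta$, the best $m$ linear statistics have regret $m^{-1/d}$ up to logarithms. For other feedback the answer depends on the number of actions. If $\log|\U|\ge(C/\beta)^d$, with $C$ depending only on the Lipschitz constant of the dynamics, then $m$ continuous statistics, $m$ bits and (for $d\geq3$) $m$ sampled agents all have regret of exact order $m^{-1/d}$. The proof makes the agents run a sum-check protocol against the common noise. For bits and samples with $d\ge3$, the power $d$ in this condition cannot be lowered. As $\beta\to0$, the dimension in the rate is replaced by $\min\{d,\log\log|\U|/\log(1/\beta)\}$, provided the ratio has a limit of at least $2$. If $\beta|\U|<1$, then $m$ sampled agents give regret $O(m^{-1/2})$ in every dimension.
\end{abstract}

\section{Introduction}

This paper studies how much the agents of a large team must know about their own distribution to act nearly optimally. We work with a very weak form of coupling.

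The state space is $\X=[-1,1]^d$ with the Euclidean norm. The action space is $\U=\{1,\dots,|\U|\}\subset\R$, with $|\U|\ge2$. A representative agent moves and pays according to
\begin{align}\label{model}
x_{t+1}=f(x_t,u_t,w_t,w_t^0),\qquad c(x,u,\mu)=c_0(x,u)+\|x-\bar\mu\|^2,
\end{align}
where $\bar\mu=\int x\,\mu(dx)$. The idiosyncratic noise $\{w_t\}$ and the common noise $\{w^0_t\}$ are independent i.i.d.\ sequences. We fix a discount factor $\beta\in(0,1)$ and a constant $K_f>0$ with $2K_f\beta<1$.

\begin{assumption}\label{ass}
\begin{itemize}
\item[i.)] The noise variables take finitely many values. Their number may depend on the model.
\item[ii.)] $\|f(x,u,w,w^0)-f(x',u',w,w^0)\|\le K_f(\|x-x'\|+|u-u'|)$.
\item[iii.)] $|c_0(x,u)-c_0(x',u')|\le3\sqrt d\,(\|x-x'\|+|u-u'|)$.
\end{itemize}
\end{assumption}

Every such model satisfies Assumption 1 of Bayraktar, B\"auerle and Kara \cite{BBK}, and we use their infinite population formulation. The state is a measure $\mu\in\PP(\X)$. An action is an element $\Theta$ of $U(\mu)$, the set of probability measures on $\X\times\U$ with first marginal $\mu$. The stage cost is $\int c(x,u,\mu)\,d\Theta$. The next state $F(\Theta,w^0)$ is the law of $f(x,u,w,w^0)$ given $w^0$, when $(x,u)\sim\Theta$. We write $K_\beta(\mu_0,\gamma)$ for the expected discounted cost of a policy $\gamma$, and $K^*_\beta(\mu_0)$ for the optimal cost when $\mu_t$ is observed exactly.

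We are interested in policies under which an agent at $x$ draws its action from a Borel kernel $\gamma(\cdot|x,Y_t)$, where $Y_t$ is a summary of $\mu_t$ of size $m$. We distinguish four kinds of summary.
\begin{itemize}
\item \emph{Linear:} $Y=(\int g_1d\mu,\dots,\int g_md\mu)$ for bounded Borel functions $g_i$. This covers histograms and moments.
\item \emph{Continuous:} $Y=\Psi(\mu)\in\R^m$, where $\Psi$ is continuous in total variation. This includes the linear case.
\item \emph{Finite:} $Y=\Psi(\mu)$, where $\Psi$ takes at most $2^m$ values. This covers every policy obtained by aggregating $\PP(\X)$ into a model with $2^m$ states.
\item \emph{Sampled:} $Y$ consists of $m$ independent draws from $\mu$, shared by the agents and renewed at each stage.
\end{itemize}
For each kind we define
\begin{align*}
R(m)=\sup_{\text{model}}\ \inf_{\text{summary},\,\gamma}\ \sup_{\mu_0\in\PP(\X)}\big(K_\beta(\mu_0,\gamma)-K_\beta^*(\mu_0)\big).
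\end{align*}
The first supremum is over all models that satisfy Assumption \ref{ass} with the given $d,|\U|,\beta,K_f$. The four quantities are denoted by $\Rl,\Rc,\Rf$ and $\Rs$. The summary and the policy may be tailored to the model. As in \cite{BBK}, one policy must serve all initial distributions.

Unless stated otherwise, $C$ denotes a positive constant that depends only on $d,|\U|,\beta,K_f$ and the exponents $p,q$ used below. The first coordinate vector is $e_1$.

\subsection{Problem Motivation}

The approximations of \cite{BBK} begin with a partition of $\X$ into $M$ cells, whose diameter is at best of order $M^{-1/d}$. Theorem 4 of that paper rounds the cell masses to multiples of $1/n$ and gives regret $O(M^{-1/d}+M/n)$. Theorem 5 estimates them from $n$ agents and gives regret $O(M^{-1/d}+\sqrt{M/n})$. In our terms, the resulting rates are $m^{-1/d}$ for linear summaries, $(\log m/m)^{1/d}$ for finite ones and $m^{-1/(d+2)}$ for sampled ones.

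An exponent $1/d$ is to be expected when the cost can be any Wasserstein-Lipschitz function of $\mu$, since the cost itself then reads fine details of the distribution. In (\ref{model}) the cost reads only $d$ numbers. In the linear-quadratic version of (\ref{model}) the mean is all the feedback that is needed (see e.g.\ \cite{PW}). It is therefore reasonable to hope that a few well-chosen statistics could replace the histogram. We examine how far this hope is justified.

\subsection{Literature Review and Contributions}

The measure valued formulation of discrete time mean-field control is developed in \cite{Bauerle,CLT,MP}; see \cite{CL} for a recent account that includes discretization. For finite state spaces, Anand, Karmarkar and Qu \cite{AKQ} obtain an optimality gap of order $m^{-1/2}$, up to logarithms, from $m$ sampled agents. For continuous states, the closest results are those of \cite{BBK} recalled above. The approximation results in these works are upper bounds.

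Sharp rates are known for a different question, the convergence of the $N$-agent value in continuous time. See Daudin, Delarue and Jackson \cite{DDJ}, and Munoz \cite{Munoz}, who also treats additive common noise. The example behind the exponent $1/d$ in \cite{DDJ} uses a Wasserstein distance as the cost. In economics, Krusell and Smith \cite{KS} replace the distribution by a few moments, and Han, Yang and E \cite{HYE} learn generalized moments, which are linear summaries in our sense. Those methods were developed for particular economies, whereas our results concern the worst case. We know of no published lower bound on the size of the feedback for teams of the form (\ref{model}).

Our proofs borrow from several sources. Writing a variance as a minimum over a reference point is standard in mean-variance control. Section \ref{sec:lin} uses the expansion of parity into threshold functions, familiar from circuit complexity \cite{HMPST}. A related spectral argument on the Boolean cube appears in the sketching bounds of \cite{LWW}. Section \ref{sec:many} adapts the sum-check protocol of Lund, Fortnow, Karloff and Nisan \cite{LFKN}, in the form for tensor codes given by Meir \cite{Meir}. Such protocols are known to let a verifier with little memory check an entry of a long table \cite{CCMTV}. The Borsuk--Ulam argument for continuous summaries comes from \cite{DHM}. Section \ref{sec:few} rests on an entropy bound of Rudelson and Vershynin \cite{RV}, which we use in the manner of \cite{SST,FR}. A logarithmic dependence on the number of terms in a minimum is known from multi-instance learning \cite{ST}.

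{\bf Contributions:} All statements below are for the class of models in Assumption \ref{ass}.
\begin{itemize}
\item In Section \ref{sec:base}, we express the value function through single-agent problems. This gives the bound $O(m^{-1/d})$ for all four kinds of summary, with $d\ge3$ in the sampled case.
\item In Section \ref{sec:lin}, we prove that $\Rl(m)\ge C^{-1}m^{-1/d}(\log m)^{-4}$ for every $|\U|\ge2$. Hence no choice of cells or moments improves the exponent of \cite{BBK}.
\item In Section \ref{sec:many}, we prove the lower bound $C^{-1}m^{-1/p}$ for continuous, finite and sampled summaries when $1\le p\le d$ and $\log|\U|$ exceeds an explicit multiple of $\beta^{-p}$. The action set and the dynamics do not depend on $m$, and the dynamics are affine in the state. For $p=d$ the bound matches Section \ref{sec:base}.
\item In Section \ref{sec:few}, we show that for finite and sampled summaries the power $\beta^{-p}$ is the correct threshold when $2<p\le d$. We also show that sampling has the rate $m^{-1/2}$ when $\beta|\U|<1$.
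\end{itemize}

\section{Reference Processes and Baseline Regret Bounds}\label{sec:base}

For $\Theta\in U(\mu)$, define the Bellman gap
\begin{align*}
\Delta(\Theta)=\int c(x,u,\mu)\,d\Theta+\beta E\big[K^*_\beta(F(\Theta,w^0))\big]-K^*_\beta(\mu)\ge0 .
\end{align*}
By telescoping, every policy satisfies
\begin{align}\label{regret}
K_\beta(\mu_0,\gamma)-K^*_\beta(\mu_0)=\sum_{t\ge0}\beta^tE[\Delta(\Theta_t)].
\end{align}

A \emph{reference process} $z$ assigns a point of $\X$ to each finite word in the alphabet of the common noise. These maps form a compact metrizable space $\mathcal Z$ under the product topology. Let $z_\emptyset$ be the value at the empty word, and let $z[a]$ be the process obtained by restricting $z$ to words that begin with $a$ and deleting that letter. An agent who is charged for its distance to $z$, instead of its distance to the mean, has the optimality equations
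\begin{align}\label{single}
\begin{split}
Q^z(x,u)&=c_0(x,u)+\|x-z_\emptyset\|^2+\beta E\big[V^{z[w^0]}(f(x,u,w,w^0))\big],\\
V^z(x)&=\min_{u\in\U}Q^z(x,u).
\end{split}
\end{align}
We compare two distributions by the pseudometric
\begin{align*}
\rho(\mu,\nu)=\sup_z\int V^z\,d(\mu-\nu)+\sup_z\int V^z\,d(\nu-\mu).
\end{align*}

\begin{lemma}\label{lem:rep}
Under Assumption \ref{ass}, the equations (\ref{single}) have a unique bounded solution, and the following hold.
\begin{itemize}
\item[i.)] $\rho(\mu,\nu)\le28\sqrt d\,W_1(\mu,\nu)$, where $W_1$ is the Wasserstein distance of order one.
\item[ii.)] $K^*_\beta(\mu)=\min_z\int V^zd\mu$.
\item[iii.)] There are rules $\gamma_\nu:\X\to\U$, jointly Borel in $(\nu,x)$, with the following property. If a population with distribution $\mu$ uses $\gamma_\nu$, then the resulting $\Theta$ satisfies $\Delta(\Theta)\le\rho(\mu,\nu)$.
\end{itemize}
\end{lemma}
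\begin{proof}
See Appendix \ref{app:rep}.
\end{proof}

Suppose that a summary determines an estimate $\nu$ with $E[\rho(\mu,\nu)]\le\epsilon$ for all $\mu$. By (\ref{regret}), using $\gamma_\nu$ at every stage has regret at most $\epsilon/(1-\beta)$. All of our upper bounds are obtained in this way.

\begin{proposition}\label{prop:base}
We have $\Rc(m)\le\Rl(m)\le Cm^{-1/d}$ and $\Rf(m)\le Cm^{-1/d}$. If $d\ge3$, then also $\Rs(m)\le Cm^{-1/d}$.
\end{proposition}
\begin{proof}
Split $\X$ into $M=k^d$ equal cubes and move the mass of each cube to its center. The result is determined by $M$ linear statistics and lies within $\sqrt d/k$ of $\mu$ in $W_1$. This gives the first bound.

Next, order the centers along a path with steps of length $2/k$, and round the cumulative masses down to multiples of $1/M$. At most $1/M$ of mass crosses each step, so the additional error is at most $2/k$. There are $\binom{2M-1}{M}\le2^{2M}$ possible outcomes, which gives the second bound.

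Finally, for $d\ge3$ the empirical measure of $m$ draws has expected $W_1$ error $O(m^{-1/d})$, uniformly over $\PP(\X)$ \cite{FG}.
\end{proof}

\section{Histograms and Moments with Two Actions}\label{sec:lin}

In this section and the next we set $\kappa=\min\{1/16,K_f/9\}$. In the model below, the right action for one group of agents depends on whether most of a second group lies in a certain half-space of the Boolean cube. A third group determines the half-space. A linear summary has to prepare for all half-spaces at once.

\begin{theorem}\label{thm:lin}
For every $d\ge1$, $|\U|\ge2$ and $m\ge2$,
\begin{align*}
\Rl(m)\ge C^{-1}m^{-1/d}(\log m)^{-4}.
\end{align*}
\end{theorem}
\begin{proof}
Since $\Rl$ is nonincreasing, we may assume that $m$ is large. Let $k$ be the least integer with $2^k\ge2(m+1)$, and put
\begin{align*}
h=\tfrac14\,2^{-k/d},\qquad a=\frac1{4(k+2)},\qquad \omega=\frac1{8k}.
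\end{align*}

\emph{Step 1: the model.} Choose points $P_\xi\in[1/2,1]^d$, $\xi\in\{0,1\}^k$, at mutual distance at least $2h$. Choose points $O_1,\dots,O_{k+2}$ on the segment $[-1,-1/2]e_1$ at mutual distance at least $2a$. Extend each $\xi$ by $\xi_{k+1}=-1$ and $\xi_{k+2}=1$.

Fix a map $\varepsilon$ from $\U$ onto $\{-1,1\}$. Set $\varepsilon_j\equiv1$ for $j\le k+1$, and $\varepsilon_{k+2}=\varepsilon$. There is no idiosyncratic noise, and the common noise $j$ is uniform on $\{1,\dots,k+2\}$. We let $c_0(x,u)=-\|x\|^2$ and $f(x,u,j)=\kappa\varphi_j(x,u)e_1$, where
\begin{align*}
\varphi_j(x,u)=\varepsilon(u)\sum_\xi\xi_j\,(h-\|x-P_\xi\|)^++\varepsilon_j(u)\,(a-\|x-O_j\|)^+ .
\end{align*}
The summands are nonzero on disjoint open balls. Hence $\varphi_j$ is $1$-Lipschitz in $x$ and $|\varphi_j|\le1/4$, so Assumption \ref{ass} holds.

The stage cost is $-\|\bar\mu\|^2$. Since $\varphi_j$ vanishes when $|\langle x,e_1\rangle|\le1/4$, all agents are at the origin from time $2$ on. The total cost is therefore
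\begin{align}\label{lincost}
-\|\bar\mu_0\|^2-\frac{\beta\kappa^2}{k+2}\,G(\Theta_0),\qquad G(\Theta)=\sum_{j=1}^{k+2}\Big(\int\varphi_j\,d\Theta\Big)^2 .
\end{align}

\emph{Step 2: a direction that the summary misses.} Let $g_1,\dots,g_m$ be given. Let $H$ be the space of functions $\sigma:\{0,1\}^k\to\R$ with $\sum_\xi\sigma(\xi)=0$ and $\sum_\xi\sigma(\xi)g_i(P_\xi)=0$ for all $i$. Then $\dim H\ge2^{k-1}$. Let $\Pi$ be the orthogonal projection onto $H$.

For $S\subset\{1,\dots,k\}$, put $|\xi_S|=\sum_{j\in S}\xi_j$ and $\chi_S(\xi)=(-1)^{|\xi_S|}$. The $\chi_S$ form an orthogonal basis with $\|\chi_S\|_2^2=2^k$. Computing the trace of $\Pi$ in this basis, we find $S$ with $\langle\Pi\chi_S,\chi_S\rangle\ge2^{k-1}$. The function $\sigma=2^{-k}\Pi\chi_S\in H$ then satisfies
\begin{align*}
\|\sigma\|_1\le2^{k/2}\|\sigma\|_2\le1,\qquad\langle\sigma,\chi_S\rangle\ge\tfrac12 .
\end{align*}
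For $1\le\tau\le|S|$, let $\zeta_\tau(\xi)=2|\xi_S|-2\tau+1$. This is an odd integer, and it takes both signs. We have
\begin{align*}
\chi_S=1+\sum_{\tau=1}^{|S|}(-1)^\tau(1+\sign\zeta_\tau).
\end{align*}
As $\sigma$ sums to zero, some $\tau$ satisfies $|\langle\sigma,\sign\zeta_\tau\rangle|\ge1/(2k)$. Fix this $\tau$ and write $\zeta=\zeta_\tau$.

\emph{Step 3: two initial distributions.} Choose a function $\nu\ge|\sigma|$ on the cube that sums to $1$ on each of the sets $\{\zeta>0\}$ and $\{\zeta<0\}$. Let $n_j=2\cdot\mathbf 1_{\{j\in S\}}$ for $j\le k$ and $n_{k+1}=2\tau-1$, so that $\sum_{j\le k+1}n_j\xi_j=\zeta(\xi)$.

The measure $\mu_\pm$ puts mass $(\nu(\xi)\pm\sigma(\xi))/4$ at $P_\xi$, mass $\omega n_j$ at $O_j$ for $j\le k+1$, and mass $\omega$ at $O_{k+2}$. These masses add up to at most $1/2+4k\omega=1$, and the remainder is placed at the origin. Since $\sigma\in H$, the two measures have the same summary. Moreover,
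\begin{align*}
\delta_\pm:=\sum_\xi\mu_\pm(P_\xi)\sign\zeta(\xi)\quad\text{satisfies}\quad\delta_-=-\delta_+,\qquad|\delta_\pm|\ge\frac1{8k}.
\end{align*}

\emph{Step 4: the regret.} Let $\Theta\in U(\mu_\pm)$, and let $v\in[-1,1]$ be the average of $\varepsilon(u)$ over the agents at $O_{k+2}$. Write $\int_P$ for integration over the agents at the points $P_\xi$. Expanding the squares in (\ref{lincost}) gives
\begin{align*}
G(\Theta)=a^2\omega^2\Big(v^2+\sum_{j\le k+1}n_j^2\Big)+2a\omega h\int_P\varepsilon(u)\,(\zeta+v)\,d\Theta+e(\Theta),
\end{align*}
with $0\le e(\Theta)\le(k+2)h^2$. Since $|\zeta|\ge1\ge|v|$, the integral is at most $\int_P|\zeta|\,d\mu_\pm+v\delta_\pm$. Equality holds when $\varepsilon(u)=\sign\zeta$.

With exact feedback the team can make this choice and take $v=\sign\delta_\pm$. A policy based on the summary has the same $v$ under both measures, so $v\delta_\pm\le0$ for one of them. For that measure, the regret is at least
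\begin{align*}
\frac{\beta\kappa^2}{k+2}\Big(\frac{2a\omega h}{8k}-(k+2)h^2\Big)=\beta\kappa^2h\Big(\frac1{128k^2(k+2)^2}-h\Big).
\end{align*}
The theorem follows, because $h$ is of order $m^{-1/d}$ and $k$ is of order $\log m$.
\end{proof}

\section{General Summaries with Many Actions}\label{sec:many}

Theorem \ref{thm:lin} relies on linearity. To handle the other summaries, we build a model in which each agent must know a bit held by a close neighbor, although the two interact only through the global mean.

Each agent carries an address and a claim, which is its version of the entry of a binary table at that address. At each stage it announces the whole block of the table that contains its address, and it is fined if the block contradicts its claim. The common noise then hashes the block to one bit. This bit becomes the agent's claim about a shorter table. When a single entry is left, the variance cost penalizes disagreement. Different blocks hash to different bits with probability $1/2$, so a disagreement between neighbors cannot be removed for free.

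Discounting and hashing weaken this incentive by a constant factor per stage. The fines must grow at the same rate, while the cost stays Lipschitz. We achieve this by reading the address from its finest spatial digit to its coarsest.

\subsection{Model Construction}

Let $1\le p\le d$, and suppose that
\begin{align}\label{many}
\log_2|\U|\ge\Big(\frac9{\beta\kappa}\Big)^p .
\end{align}
Put $\lambda=\lceil4/(\beta\kappa)\rceil$, $r=2\lambda-1$ and $b=\lceil r^p\rceil\le r^d$. Fix a set of \emph{digits} $D\subset\{0,\dots,r-1\}^d$ with $|D|=b$. Since $b+1\le(r+2)^p\le(9/(\beta\kappa))^p$, there is a map
\begin{align*}
u\mapsto(\eta(u),\psi(u))\quad\text{from $\U$ onto }\{0,1\}\times\{0,1\}^D .
\end{align*}
We call $\eta(u)$ the \emph{flag} and $\psi(u)$ the \emph{message}.

{\bf Dynamics.} Let $w$ be uniform on $\{-1,1\}$ and $w^0$ uniform on $\{0,1\}^D$. Write $\psi\cdot w^0\in\{0,1\}$ for the inner product modulo $2$. We set
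\begin{align}\label{dyn}
f(x,u,w,w^0)=\kappa(wx+3se_1),\qquad s=w\big(2+2(\psi(u)\cdot w^0)\big)+\eta(u).
\end{align}
The integer $s$ lies in $\Sigma=\{-4,-3,-2,-1,2,3,4,5\}$ and determines the triple $(w,\psi(u)\cdot w^0,\eta(u))$. Since $16\kappa\le1$, the map $f$ takes values in $\X$. A change of action changes $s$ by at most $3$, so Assumption \ref{ass}(ii) follows from $9\kappa\le K_f$. For $s\in\Sigma$, let $\Phi_s(x)=\kappa(\sign(s)x+3se_1)$ be the corresponding move. Let also $\Phi_0(x)=\kappa x$.

{\bf Addresses and claims.} Fix an integer $T\ge1$ and a scale $0<h\le\beta r^{-T}/4$. For $i=(i_0,\dots,i_{T-1})\in D^T$ and $y\in\{0,1\}$, let
\begin{align*}
\iota(i,y)=h\Big(ye_1+2\sum_{t=0}^{T-1}(2r^t-\lambda^t)\,i_t\Big)\in[0,4hr^T]^d\subset\X .
\end{align*}
For $t\ge0$, let $E_t$ be the finite set of points
\begin{align}\label{points}
x=\Phi_{s_t}\circ\dots\circ\Phi_{s_1}\circ\Phi_0(\iota(i,y)),\qquad s_1,\dots,s_t\in\Sigma .
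\end{align}
For $t\le T$, the \emph{address} of this point is $(i_t,\dots,i_{T-1})$, which is empty when $t=T$. Its \emph{claim} is $y$ if $t=0$, and otherwise it is the bit $\psi(u)\cdot w^0$ encoded in $s_t$. Thus, for $t<T$, an agent in $E_t$ with address $(j,\alpha)\in D\times D^{T-t-1}$ moves to a point of $E_{t+1}$ with address $\alpha$ and claim $\psi(u)\cdot w^0$.

The fines are $\pi_t=\kappa h(4/\beta)^t$. For $t\le T$ they satisfy
\begin{align}\label{fines}
\pi_t\le\kappa^{t+1}h\lambda^t\le\beta\kappa^{t+1}.
\end{align}

\begin{lemma}\label{lem:sep}
The representation (\ref{points}) is unique. If $t\le T$, $x\in E_t$, $x'\in E_{t'}$ and $\|x-x'\|<\pi_t$, then $t'=t$, and $x$ and $x'$ have the same address and the same claim.
\end{lemma}
\begin{proof}
See Appendix \ref{app:sep}.
\end{proof}

{\bf Cost.} Let $x\in E_t$ have claim $y$. If $t<T$ and $x$ has address $(j,\alpha)$, we call $u$ a \emph{lie} at $x$ when $\psi(u)_j\ne y$. If $t=T$, we call $u$ a lie at $x$ when $\eta(u)\ne y$. Define
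\begin{align*}
\ell(x,u)&=\max\big\{(\pi_t-\|x-x'\|)^+:\ t\le T,\ x'\in E_t,\ u\text{ is a lie at }x'\big\},\\
c_0(x,u)&=\ell(x,u)+9\beta\kappa^2\eta(u)-\|x\|^2 .
\end{align*}
The function $\ell$ is $1$-Lipschitz in $x$ and takes values in $[0,\kappa]$, so Assumption \ref{ass}(iii) holds. By Lemma \ref{lem:sep}, for $x\in E_t$,
\begin{align}\label{ell}
\ell(x,u)=\pi_t\mathbf 1_{\{u\text{ is a lie at }x\}}\quad\text{if }t\le T,\qquad\ell(x,u)=0\quad\text{if }t>T.
\end{align}

\subsection{The Value Function}

Let $\Theta\in U(\mu)$ and $\bar\eta=\int\eta\,d\Theta$. Averaging (\ref{dyn}) over $w$ shows that $F(\Theta,w^0)$ has mean $3\kappa\bar\eta e_1$ for every $w^0$. Put $\tilde K(\mu)=K^*_\beta(\mu)+\|\bar\mu\|^2$. The definition of $\Delta$ becomes
\begin{align}\label{shift}
\tilde K(\mu)+\Delta(\Theta)=\int\ell\,d\Theta+9\beta\kappa^2\bar\eta(1-\bar\eta)+\beta E\big[\tilde K(F(\Theta,w^0))\big].
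\end{align}
For $\mu$ supported on $E_t$ with $t\le T$, define its \emph{conflict} by
\begin{align*}
\con(\mu)=\min_{A:D^{T-t}\to\{0,1\}}\mu\big(\text{claim}\ne A(\text{address})\big).
\end{align*}
The next lemma computes the value function exactly on these measures.

\begin{lemma}\label{lem:value}
Let $\mu$ be supported on $E_t$, where $t\le T$. Then $\tilde K(\mu)=\pi_t\con(\mu)$. If $t<T$, then for each $\Theta\in U(\mu)$ there are messages $\psi^*(\alpha)$, $\alpha\in D^{T-t-1}$, such that
\begin{align}\label{sound}
\tilde K(\mu)+\Delta(\Theta)\ge\pi_t\,\Theta\big(u\text{ is a lie at }x,\text{ or }\psi(u)\ne\psi^*(\alpha)\big),
\end{align}
where $(j,\alpha)$ denotes the address of $x$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:value}.
\end{proof}

\subsection{Regret Lower Bounds}

\begin{theorem}\label{thm:many}
Let $1\le p\le d$ and assume (\ref{many}). Then, for all $m\ge1$,
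\begin{align*}
\min\{\Rc(m),\Rf(m),\Rs(m)\}\ge C^{-1}m^{-1/p}.
\end{align*}
Furthermore, there is a single model in which, for every $m$, every policy with a summary of size $m$ of one of the four kinds has regret at least $C^{-1}m^{-1/p}(\log2m)^{-2}$ for some initial distribution.
\end{theorem}
\begin{proof}
Let $T$ be the least integer with $B:=b^{T-1}\ge8m$. Then $T\ge2$ and $r^{T-2}\le(8m)^{1/p}$. We show that the regret is at least $\pi_0/8=\kappa h/8$ for some $\mu_0$ supported on $E_0$. The first statement then follows by taking $h=\beta r^{-T}/4$.

Fix two digits $j_1\ne j_2$. For $\alpha\in D^{T-1}$, let $x_\alpha\in E_0$ have address $(j_1,\alpha)$ and claim $0$. Let $x^y_\alpha\in E_0$ have address $(j_2,\alpha)$ and claim $y$. For $\theta\in\R^B$ with $\|\theta\|_1=1$, set
\begin{align*}
\mu_\theta=\frac12\sum_\alpha\big(|\theta_\alpha|\,\delta_{x_\alpha}+\theta_\alpha^+\,\delta_{x^1_\alpha}+\theta_\alpha^-\,\delta_{x^0_\alpha}\big),\qquad y_\alpha=\mathbf 1_{\{\theta_\alpha>0\}} .
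\end{align*}
This measure has no conflict, so $\tilde K(\mu_\theta)=0$.

Apply (\ref{sound}) to the first action $\Theta_0$, and consider one block $\alpha$. If $\psi^*(\alpha)_{j_2}=y_\alpha$, then the event in (\ref{sound}) contains all agents at $x_\alpha$ with $\psi(u)_{j_2}\ne y_\alpha$. Otherwise it contains all agents at $x_\alpha^{y_\alpha}$, whose mass equals the whole mass at $x_\alpha$. Summing over the blocks, we get
\begin{align*}
\Delta(\Theta_0)\ge\pi_0\sum_\alpha\Theta_0\big(x=x_\alpha,\ \psi(u)_{j_2}\ne y_\alpha\big).
\end{align*}
Let $G_\alpha(Y)\in[-1,1]$ be the mean of $2\psi(u)_{j_2}-1$ under $\gamma(\cdot|x_\alpha,Y)$. The last inequality reads
\begin{align}\label{guess}
\Delta(\Theta_0)\ge\frac{\pi_0}4\big(1-\langle\theta,G(Y_0)\rangle\big).
\end{align}
By (\ref{regret}), it remains to find $\theta$ with $E\langle\theta,G(Y_0)\rangle\le1/2$.

\emph{Continuous summaries.} The map $\theta\mapsto\Psi(\mu_\theta)$ is continuous from the unit sphere of $\ell_1^B$ to $\R^m$, and $m\le B-1$. By the Borsuk--Ulam theorem, $\Psi(\mu_\theta)=\Psi(\mu_{-\theta})$ for some $\theta$. The inner product is nonpositive for one of $\theta$ and $-\theta$.

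\emph{Finite summaries.} Let $\theta$ be uniform on $\{-1/B,1/B\}^B$. For each of the at most $2^m$ values of $Y$, the variable $\langle\theta,G(Y)\rangle$ is centered and sub-Gaussian with variance proxy $1/B$. Hence
\begin{align*}
E\max_Y\langle\theta,G(Y)\rangle\le\sqrt{2m\log 2/B}\le\tfrac12 .
\end{align*}

\emph{Sampled summaries.} Take the same random $\theta$. A draw from $\mu_\theta$ selects a block $\alpha$ and one of the two points $x_\alpha,x_\alpha^{y_\alpha}$, uniformly and independently of $\theta$. Condition on these selections. Unless the second point of block $\alpha$ was selected, $Y_0$ is independent of $\theta_\alpha$. The exception has probability at most $m/(2B)$, so $E\langle\theta,G(Y_0)\rangle\le m/(2B)\le1/16$.

\emph{A single model.} The dynamics (\ref{dyn}) do not depend on $T$, so we can use all depths at once. Let $a_T=1/(2T(T+1))$ and $h_T=\beta a_Tr^{-T}/4$. In the construction of depth $T$, use the scale $h_T$ and translate the points $\iota(i,y)$ by $e_1/(T+1)$. Their first coordinates then lie in $[\frac1{T+1},\frac1{T+1}+a_T]$, and Lemma \ref{lem:sep} is unaffected.

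This interval is at distance at least $a_T/3\ge h_T\lambda^T$ from the intervals of all other depths. By (\ref{fines}) and the separation of cubes in Appendix \ref{app:sep}, a point of $E_t$ of depth $T$, with $t\le T$, is at distance at least $\pi_t$ from every point (\ref{points}) of another depth. Let $\ell$ be the supremum of the functions constructed for the individual depths. It is $1$-Lipschitz in $x$, takes values in $[0,\kappa]$, and satisfies (\ref{ell}) for every depth. Lemma \ref{lem:value} and the argument above use no other property of $\ell$. They give the regret bound $\kappa h_T/8$, where $T=O(\log2m)$.
\end{proof}

\begin{remark}
Theorems \ref{thm:lin} and \ref{thm:many} bound the loss from the first decision alone. They therefore hold for policies with memory, and even if $\mu_t$ is revealed exactly from time $1$ on. Since (\ref{guess}) is affine in $G$, the sampled bound also holds when each agent draws its own sample.
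\end{remark}

\section{Smaller Summaries with Few Actions}\label{sec:few}

The action set in (\ref{many}) is very large. We now show that for finite and sampled summaries this is not an artifact of the construction.

\subsection{Regret Upper Bounds}

For a uniformly bounded class $\mathcal F$ of real functions and $p\ge2$, define
\begin{align*}
\Rad_n(\mathcal F)=\sup_{x_1,\dots,x_n}E\sup_{g\in\mathcal F}\sum_{i=1}^n\sigma_ig(x_i),\qquad
\mathcal A_p(\mathcal F)=\sup_{n\ge1}\frac{\Rad_n(\mathcal F)}{n^{1-1/p}},
\end{align*}
where the $\sigma_i$ are independent uniform signs. The following lemma bounds the effect of one minimization over actions. Its factor must not depend on $n$, even logarithmically, because we apply it once for every stage.

\begin{lemma}\label{lem:min}
Let $\mathcal F$ be a uniformly bounded class on $\X\times\U$, and let $\mathcal G=\{\min_ug(\cdot,u):g\in\mathcal F\}$.
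\begin{itemize}
\item[i.)] $\mathcal A_2(\mathcal G)\le|\U|\,\mathcal A_2(\mathcal F)$.
\item[ii.)] If $p>2$ and $0<q<p$, then $\mathcal A_p(\mathcal G)\le C_{p,q}(\log_2|\U|)^{1/q}\mathcal A_p(\mathcal F)$, where $C_{p,q}$ depends only on $p$ and $q$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:min}.
\end{proof}

\begin{theorem}\label{thm:few}
Assume one of the following:
\begin{itemize}
\item[i.)] $p=2$ and $\beta|\U|<1$;
\item[ii.)] $p>2$, $0<q<p$ and $\log_2|\U|<(C_{p,q}\,\beta)^{-q}$.
\end{itemize}
Then, for every $d\geq1$ and $m\ge1$,
\begin{align*}
\Rs(m)\le Cm^{-1/p},\qquad\Rf(m)\le C\Big(\frac{\log2m}m\Big)^{1/p}.
\end{align*}
\end{theorem}
\begin{proof}
Let $\Lambda$ be the factor in the corresponding part of Lemma \ref{lem:min}. In both cases $\beta\Lambda<1$. Let $Q^z_t$ and $V_t^z$ be the iterates of (\ref{single}) started from $V_0^z=0$. Let $\mathcal Q_t$ and $\mathcal V_t$ be the classes they form as $z$ varies, and let $\mathcal V=\{V^z:z\in\mathcal Z\}$.

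We bound the complexity of $\mathcal Q_{t+1}$ term by term. The function $c_0(x,u)+\|x\|^2$ does not depend on $z$ and contributes nothing. The term $\|z_\emptyset\|^2-2\langle x,z_\emptyset\rangle$ contributes at most
\begin{align*}
d\,E\Big|\sum_i\sigma_i\Big|+2E\Big\|\sum_i\sigma_ix_i\Big\|_1\le3d\sqrt n .
\end{align*}
For the last term, move the supremum over $z$ inside the expectation over $(w,w^0)$. For fixed noise values, the functions of $\mathcal V_t$ are evaluated at the points $f(x_i,u_i,w,w^0)$, which do not depend on $z$. Thus
\begin{align*}
\Rad_n(\mathcal Q_{t+1})\le3d\sqrt n+\beta\Rad_n(\mathcal V_t).
\end{align*}
Lemma \ref{lem:min} now gives $\mathcal A_p(\mathcal V_{t+1})\le\Lambda\,(3d+\beta\mathcal A_p(\mathcal V_t))$. Since $V^z_t\to V^z$ uniformly in $(z,x)$, we conclude that
\begin{align*}
\mathcal A_p(\mathcal V)\le A:=\frac{3d\Lambda}{1-\beta\Lambda}.
\end{align*}

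Let $\hat\mu^n$ be the empirical measure of $n$ draws from $\mu$. Symmetrizing each of the two suprema in $\rho$ gives
\begin{align}\label{emp}
E[\rho(\mu,\hat\mu^n)]\le\frac{4\Rad_n(\mathcal V)}n\le4An^{-1/p}.
\end{align}
By Lemma \ref{lem:rep}, $\Rs(m)\le4Am^{-1/p}/(1-\beta)$.

By (\ref{emp}), every $\mu$ is within $4An^{-1/p}$ in $\rho$ of some empirical measure with $n$ atoms. Move these atoms to the centers of a partition of $\X$ into $n^d$ equal cubes. By Lemma \ref{lem:rep}(i), this adds at most $28d/n$. There are at most $n^{dn}$ such measures, and we let $\Psi(\mu)$ be the first of them that is nearest to $\mu$ in $\rho$. Taking the largest $n$ with $dn\log_2n\le m$ proves the bound on $\Rf$.
\end{proof}

\begin{corollary}\label{cor}
Fix $d\ge3$ and $K_f$. Let $\beta\to0$, and let $|\U|$ vary with $\beta$ so that
\begin{align*}
\frac{\log\log|\U|}{\log(1/\beta)}\to p_0\in[2,\infty].
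\end{align*}
For $R=\Rf$ and for $R=\Rs$, both the lower and the upper limit of $-\log R(m)/\log m$ as $m\to\infty$ converge to $1/\min\{d,p_0\}$.
\end{corollary}
\begin{proof}
If $1\le p<\min\{d,p_0\}$, then (\ref{many}) holds for small $\beta$, and both limits are at most $1/p$. They are at least $1/d$ by Proposition \ref{prop:base}. If $p_0<q<p$, then condition (ii) of Theorem \ref{thm:few} holds for small $\beta$, and both limits are at least $1/p$.
\end{proof}

\subsection{Comparison of the Four Kinds of Summary}

Let $d\ge3$, and suppose that we want regret $\epsilon$ for every model satisfying Assumption \ref{ass}.
\begin{itemize}
\item If (\ref{many}) holds with $p=d$, each kind of summary needs size $\Theta(\epsilon^{-d})$. In particular, an aggregated model needs $\exp(\Theta(\epsilon^{-d}))$ states. The number of cells used in \cite{BBK} then has the optimal order, and the logarithm of the size of their aggregated model is optimal up to a factor $O(\log(1/\epsilon))$.
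\item With two actions and $\beta<1/2$, histograms and moments still need size $\epsilon^{-d}$ up to logarithms. However, $O(\epsilon^{-2})$ sampled agents suffice, and so do $O(\epsilon^{-2}\log(1/\epsilon))$ bits. The bounds in \cite{BBK} favor direct aggregation over sampling on a given partition. Measured by the size of the feedback, sampling is better than every histogram in this regime.
\item Our upper bounds concern the size of the feedback, and we make no claim about the time needed to compute the policy. We have not determined the exact exponent for a fixed $\beta$ between the thresholds of Theorems \ref{thm:many} and \ref{thm:few}, nor the order of $\Rc$ when there are few actions.
\end{itemize}

\appendix
\section{Proofs of Technical Results}

\subsection{Proof of Lemma \ref{lem:rep}}\label{app:rep}

The equations (\ref{single}) define a $\beta$-contraction on bounded functions of $(z,x)$, and this contraction preserves continuity. It also preserves the property of being $14\sqrt d$-Lipschitz in $x$, because
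\begin{align*}
3\sqrt d+4\sqrt d+\beta K_f\cdot14\sqrt d\le14\sqrt d .
\end{align*}
The fixed point has both properties, and (i) follows.

Let $\hat K(\mu)=\min_z\int V^zd\mu$. The point $z_\emptyset$ and the processes $z[a]$ can be chosen independently of each other, and $\int\|x-z_\emptyset\|^2d\mu$ is minimized at $z_\emptyset=\bar\mu$. Hence, for $\Theta\in U(\mu)$,
\begin{align}\label{Qrep}
\min_z\int Q^zd\Theta=\int c(x,u,\mu)\,d\Theta+\beta E\big[\hat K(F(\Theta,w^0))\big].
\end{align}
The minimum of the left side over $\Theta\in U(\mu)$ is attained and equals $\hat K(\mu)$. So $\hat K$ is a bounded continuous solution of the Bellman equation, and $\hat K=K^*_\beta$. This is (ii).

Since $\mathcal Z$ is compact and $(z,\nu)\mapsto\int V^zd\nu$ is continuous, there is a Borel minimizer $z(\nu)$. Let $\gamma_\nu(x)$ be the smallest minimizer of $Q^{z(\nu)}(x,\cdot)$. By (\ref{Qrep}),
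\begin{align*}
\Delta(\Theta)\le\int\big(V^{z(\nu)}-V^{z(\mu)}\big)d\mu\le\int\big(V^{z(\nu)}-V^{z(\mu)}\big)d(\mu-\nu)\le\rho(\mu,\nu),
\end{align*}
where the second inequality uses the optimality of $z(\nu)$ for $\nu$. \qed

\subsection{Proof of Lemma \ref{lem:sep}}\label{app:sep}

The nine cubes $\Phi_s(\X)$, $s\in\Sigma\cup\{0\}$, lie in $\X$ at mutual distance at least $\kappa$. Each $\Phi_s$ multiplies distances by $\kappa$. Since $0\notin\Sigma$, two different words $(s_t,\dots,s_1,0)$ and $(s'_{t'},\dots,s'_1,0)$ differ in one of their first $t+1$ positions. Therefore the cube $\Phi_{s_t}\circ\dots\circ\Phi_{s_1}\circ\Phi_0(\X)$ is at distance at least $\kappa^{t+1}$ from the cube of any other word.

Next, put $L_t=2r^t-\lambda^t$. Since $r-1=2(\lambda-1)$,
\begin{align*}
L_t-(r-1)\sum_{j<t}L_j=2r^t-\lambda^t-2(r^t-1)+2(\lambda^t-1)=\lambda^t .
\end{align*}
Suppose that $i\ne i'$, and let $n$ be the largest index with $i_n\ne i'_n$. Looking at a coordinate in which these two digits differ, we get
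\begin{align}\label{iota}
\|\iota(i,y)-\iota(i',y')\|\ge h(2\lambda^n-1)\ge h\lambda^n .
\end{align}
If $i=i'$ and $y\ne y'$, the distance is $h$. In particular $\iota$ is injective, so the representation (\ref{points}) is unique.

Now let $\|x-x'\|<\pi_t$. Since $\pi_t\le\kappa^{t+1}$, the two points have the same word. Hence $t'=t$, and the claims agree if $t\ge1$. By (\ref{fines}), the corresponding points $\iota(i,y)$ and $\iota(i',y')$ are at distance less than $h\lambda^t$. By (\ref{iota}), $i_n=i'_n$ for all $n\ge t$, so the addresses agree. If $t=0$, the distance is less than $h$, so $y=y'$ as well. \qed

\subsection{Proof of Lemma \ref{lem:value}}\label{app:value}

The function $\tilde K$ is bounded, and $\tilde K(\mu)$ is the minimum of the right side of (\ref{shift}) over $\Theta\in U(\mu)$. The first two terms there are nonnegative, so $\tilde K\ge0$. The set $\bigcup_{t>T}E_t$ is invariant under the dynamics, and $\ell$ vanishes on it. Using flag $0$ forever shows that $\tilde K=0$ for measures concentrated on this set. We proceed by backward induction on $t$.

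Let $t=T$, and let $\bar y$ be the mass of agents with claim $1$. Then $\con(\mu)=\min\{\bar y,1-\bar y\}$. Lies have mass at least $|\bar\eta-\bar y|$, and $\pi_T\le\beta\kappa^2$ by (\ref{fines}). So the right side of (\ref{shift}) is at least
\begin{align*}
\pi_T\big(|\bar\eta-\bar y|+\min\{\bar\eta,1-\bar\eta\}\big)\ge\pi_T\con(\mu).
\end{align*}
This value is attained when all agents use the majority claim as their flag.

Now let $t<T$ and $\Theta\in U(\mu)$. For each $w^0$, let $A_{w^0}$ be a table that attains the conflict of $F(\Theta,w^0)$. Define
\begin{align*}
\delta(\alpha,\psi)=\Pr\big(\psi\cdot w^0\ne A_{w^0}(\alpha)\big).
\end{align*}
By the induction hypothesis and the identity $\beta\pi_{t+1}=4\pi_t$,
\begin{align}\label{next}
\beta E\big[\tilde K(F(\Theta,w^0))\big]=4\pi_t\int\delta(\alpha,\psi(u))\,d\Theta .
\end{align}
If $\psi\ne\psi'$, then $\psi\cdot w^0\ne\psi'\cdot w^0$ with probability $1/2$, so $\delta(\alpha,\psi)+\delta(\alpha,\psi')\ge1/2$. Let $\psi^*(\alpha)$ minimize $\delta(\alpha,\cdot)$. Every other message then has $\delta(\alpha,\psi)\ge1/4$. Inserting this and (\ref{ell}) into (\ref{shift}) proves (\ref{sound}).

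An agent who does not lie and who sends $\psi^*(\alpha)$ has claim $\psi^*(\alpha)_j$. Taking the table $A(j,\alpha)=\psi^*(\alpha)_j$, we see that the event in (\ref{sound}) has mass at least $\con(\mu)$. With an optimal $\Theta$, this gives $\tilde K(\mu)\ge\pi_t\con(\mu)$.

Conversely, let $A$ attain $\con(\mu)$. Let every agent with address $(j,\alpha)$ use flag $0$ and the message $(A(j',\alpha))_{j'\in D}$. The fines total $\pi_t\con(\mu)$. Agents with the same next address send the same message, so the next distribution has no conflict, and its $\tilde K$-value is zero. Hence $\tilde K(\mu)\le\pi_t\con(\mu)$. \qed

\subsection{Proof of Lemma \ref{lem:min}}\label{app:min}

For (i), write $\min\{a,a'\}=\frac12(a+a'-|a-a'|)$. By the contraction principle \cite{LT}, the Rademacher average of the minima of two classes is at most the sum of their Rademacher averages. Induction on $|\U|$ gives the claim.

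For (ii), we recall a definition. A set $F\subset\R^N$ \emph{$t$-shatters} a set $I$ of coordinates if there is $a\in\R^I$ such that, for every $\sigma\in\{-1,1\}^I$, some $g\in F$ satisfies $\sigma_i(g_i-a_i)\ge t/2$ for all $i\in I$. Let $v(F,t)$ be the largest size of such a set. We use the following case of \cite[Theorem 4.4]{RV}; see also \cite[Lemma 2]{FR}.

\begin{quote}
For each $\delta\in(0,1)$ there are $c_\delta\in(0,1)$ and $C_\delta<\infty$ with the following property. Every $F\subset[-1,1]^N$ can be covered by at most $\exp(C_\delta v\log^{1+\delta}(eN/v))$ balls of radius $1/4$ in $\ell_\infty$, where $v=v(F,c_\delta)$. The exponent is read as $0$ if $v=0$.
\end{quote}

Choose $\delta\in(0,1)$ with $(1+\delta)/p\le1/q$, and put $\Gamma=(\log_2|\U|)^{1+\delta}$. Let $A=\mathcal A_p(\mathcal F)$, which we may assume to be positive and finite. In this proof $C$ depends only on $p$ and $q$.

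Fix $x_1,\dots,x_n$. Let $F\subset\R^N$, with $N=n|\U|$, consist of the vectors $(g(x_i,u))_{i,u}$ for $g\in\mathcal F$. Let $\mathsf m:\R^N\to\R^n$ take the minimum over $u$ for each $i$. This map is $1$-Lipschitz in $\ell_\infty$. It suffices to show that
\begin{align}\label{goal}
E\sup_{g\in F}\langle\sigma,\mathsf m(g)\rangle\le CA\,n\,(\Gamma/n)^{1/p}.
\end{align}
Since $\Rad_1(\mathcal F)\le A$, the set $F$ has $\ell_\infty$-diameter at most $2A$. The left side of (\ref{goal}) is thus at most $An$, which settles the case $n\le\Gamma$. Otherwise, let $J\ge0$ be the largest integer with $2^{Jp}\le n/\Gamma$.

If $v$ coordinates are $t$-shattered by $F$, then $vt/2\le\Rad_v(\mathcal F)\le Av^{1-1/p}$. Hence
\begin{align*}
v(F,t)\le(2A/t)^p .
\end{align*}
We construct nested partitions of $F$ whose cells at level $j$ have diameter at most $t_j=2A2^{-j}$, starting from $\{F\}$. A cell of level $j-1$ lies in an $\ell_\infty$-ball of radius $t_j$. Translate and rescale this ball to $[-1,1]^N$, and apply the quoted result. The cell splits into at most $\exp(Cv\log^{1+\delta}(eN/v))$ cells of diameter at most $t_j$, where $v\le(2^j/c_\delta)^p$.

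For $1\le j\le J$ we have $2^{jp}\le N$, and
\begin{align*}
v\log^{1+\delta}(eN/v)\le C2^{jp}\log^{1+\delta}(eN/2^{jp})\le C\,\Gamma\,2^{jp}(J-j+1)^2 .
\end{align*}
The first inequality is immediate if $v\ge2^{jp}$. If $1\le v<2^{jp}$, it follows from $\log(eN/v)\le\log(eN/2^{jp})\log(e2^{jp}/v)$ and the boundedness of $s\log^2(e/s)$ on $(0,1]$. The second inequality uses $N/2^{jp}\le|\U|\,\Gamma\,2^{p(J-j+1)}$. Summing over levels, the logarithm $H_j$ of the number of cells at level $j$ satisfies
\begin{align*}
H_j\le C\,\Gamma\,2^{jp}(J-j+1)^2 .
\end{align*}

Choose one point in each cell, and let $g^{(j)}$ be the point chosen in the level-$j$ cell of $g$. The difference $\mathsf m(g^{(j)})-\mathsf m(g^{(j-1)})$ takes at most $e^{H_j}$ values, each of Euclidean norm at most $\sqrt n\,t_{j-1}$. The term $\langle\sigma,\mathsf m(g^{(0)})\rangle$ does not depend on $g$ and has mean zero. The maximal inequality for finitely many sub-Gaussian variables gives
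\begin{align*}
E\sup_{g\in F}\langle\sigma,\mathsf m(g)\rangle
&\le nt_J+\sum_{j=1}^Jt_{j-1}\sqrt{2nH_j}\\
&\le CA\Big(n2^{-J}+\sqrt{n\Gamma}\sum_{j=1}^J2^{j(p/2-1)}(J-j+1)\Big)\le CA\,n2^{-J}.
\end{align*}
The last step uses $p>2$ and $\Gamma2^{Jp}\le n$. Since $2^{-J}\le2(\Gamma/n)^{1/p}$, this proves (\ref{goal}). \qed

\begin{thebibliography}{99}\small

\bibitem{AKQ} E. Anand, I. Karmarkar and G. Qu. Mean-field sampling for cooperative multi-agent reinforcement learning. NeurIPS, 2025. arXiv:2412.00661.

\bibitem{Bauerle} N. B\"auerle. Mean field Markov decision processes. \emph{Appl. Math. Optim.} 88, 2023.

\bibitem{BBK} E. Bayraktar, N. B\"auerle and A. D. Kara. Finite approximations for mean-field type multi-agent control and their near optimality. arXiv:2211.09633.

\bibitem{CL} R. Carmona and M. Lauri\`ere. Mean field reinforcement learning: theory and algorithms for mean field control. arXiv:2607.01525, 2026.

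\bibitem{CLT} R. Carmona, M. Lauri\`ere and Z. Tan. Model-free mean-field reinforcement learning: mean-field MDP and mean-field Q-learning. \emph{Ann. Appl. Probab.} 33, 2023.

\bibitem{CCMTV} A. Chakrabarti, G. Cormode, A. McGregor, J. Thaler and S. Venkatasubramanian. Verifiable stream computation and Arthur--Merlin communication. \emph{SIAM J. Comput.} 48, 2019.

\bibitem{DDJ} S. Daudin, F. Delarue and J. Jackson. On the optimal rate for the convergence problem in mean field control. \emph{J. Funct. Anal.} 287, 2024.

\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.

\bibitem{FR} D. J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

\bibitem{FG} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.

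\bibitem{HMPST} A. Hajnal, W. Maass, P. Pudl\'ak, M. Szegedy and G. Tur\'an. Threshold circuits of bounded depth. \emph{J. Comput. System Sci.} 46, 1993.

\bibitem{HYE} J. Han, Y. Yang and W. E. DeepHAM: a global solution method for heterogeneous agent models with aggregate shocks. arXiv:2112.14377.

\bibitem{KS} P. Krusell and A. A. Smith. Income and wealth heterogeneity in the macroeconomy. \emph{J. Polit. Econ.} 106, 1998.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LWW} Y. Li, R. Wang and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. \emph{SIAM J. Comput.} 50, 2021.

\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM} 39, 1992.

\bibitem{Meir} O. Meir. IP = PSPACE using error-correcting codes. \emph{SIAM J. Comput.} 42, 2013.

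\bibitem{MP} M. Motte and H. Pham. Mean-field Markov decision processes with common noise and open-loop controls. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem{Munoz} S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062, 2026.

\bibitem{PW} H. Pham and X. Wei. Dynamic programming for optimal control of stochastic McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.} 55, 2017.

\bibitem{RV} M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.} 164, 2006.

\bibitem{ST} S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. \emph{J. Mach. Learn. Res.} 13, 2012.

\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

\end{thebibliography}

\end{document}
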